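**Research Article**

Claude

*Autonomous unpublished manuscript*

# Nonsummable Errors with Generic Signs in Split Feasibility, Equilibrium, and Fixed Point Iterations: The Critical Exponents 1/2 and 7/12

We study how far cancellation can replace the summability of errors in convergence theorems in Hilbert spaces. Let the $n$th error be $\pm n^{-\beta}v$, where $v$ is a fixed vector. For almost every sequence of signs, the CQ and extragradient methods converge on all consistent split feasibility problems simultaneously if and only if $\beta>1/2$. For the iteration of one averaged mapping with a fixed point, convergence holds on all problems if $\beta>7/12$. If $\beta<7/12$, there is an infinite-dimensional problem, depending on the signs, on which every orbit is unbounded. The exponent $7/12$ also governs a constant-parameter scheme for common solutions of split feasibility, generalized equilibrium, and fixed point problems. Convergence is weak without an anchor and strong with nonsummable anchoring weights of size $O(1/n)$. The positive results follow from deterministic cancellation conditions. We also show that von Neumann's inequality for polynomials of degree $N$ fails for nonexpansive mappings by a factor between $N^{1/6}$ and $N^{1/4}$, up to logarithms.

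## 1. Introduction

Throughout, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets in real Hilbert spaces, and $A:H_1\to H_2$ is bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of $\Omega=C\cap A^{-1}Q$. Put $f(x)=\frac12\|Ax-P_QAx\|^2$. Byrne's CQ algorithm [2] and Korpelevich's extragradient method [3] iterate, respectively, the mappings

$$P_C(I-\lambda\nabla f)\quad\text{and}\quad P_C\big(I-\lambda\nabla f\circ P_C(I-\lambda\nabla f)\big). \tag{1}$$

For a bifunction $F$ and a mapping $M$, the generalized equilibrium problem asks for $x\in C$ with $F(x,y)+\langle Mx,y-x\rangle\ge0$ for all $y\in C$. Its solution set is written $\mathrm{GEP}(F,M)$. In 2020, Rezapour et al. [4] proposed extragradient schemes for finding a point of

$$\Omega\cap\mathrm{GEP}(F,M)\cap\operatorname{Fix}S\cap\operatorname{Fix}T, \tag{2}$$

where $S$ is nonexpansive and $T$ is strictly pseudocontractive. They control their Tikhonov and inertial terms by assuming them summable. This is an instance of the criterion $\sum\|e_n\|<\infty$ for the inexact iteration

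$$x_{n+1}=Ux_n+e_n, \tag{3}$$

which goes back to Rockafellar [5] and remains standard (see, for example, [6–9]). The case $U=I$ shows that no weaker condition on the norms $\|e_n\|$ suffices. Any improvement must therefore use cancellation.

Consider the errors $e_n=\sigma_nn^{-\beta}v$ with independent random signs $\sigma_n$. Summability requires $\beta>1$. If an averaged mapping $U$ with a fixed point is chosen in advance, the method of Robbins and Siegmund [10] gives almost sure weak convergence for $\beta>1/2$. However, its exceptional set depends on $U$, and it says nothing about any given error sequence. If $U$ is a linear contraction, von Neumann's inequality [11] gives the deterministic estimate

$$\Big\|\sum_{n<N}a_nU^{N-1-n}v\Big\|\le\|v\|\max_{|z|=1}\Big|\sum_{n<N}a_nz^n\Big|. \tag{4}$$

With the Salem–Zygmund bound [12], this shows that, for $\beta>1/2$, almost every sign sequence is harmless for all linear averaged mappings at once. Both results suggest the critical exponent $1/2$.

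Motivated by these works, we ask which errors are harmless for all nonlinear problems at once. The three kinds of problems in (2) do not behave alike. For almost every sign sequence, Theorem 4 gives the following.

| Iteration | Converges on every consistent problem | Fails on some consistent problem |
|---|---|---|
| CQ or extragradient steps for the SFP | $\beta>1/2$ | $\beta\le1/2$ |
| One averaged mapping | $\beta>7/12$ | $\beta<7/12$ |

A single nonexpansive mapping, or a single generalized equilibrium problem, already produces the exponent $7/12$. The endpoint $\beta=7/12$ is not decided here. The convergence statements come from deterministic conditions (Theorem 2), and for the SFP these allow errors in arbitrary directions.

Several ingredients are classical. Our summation over dyadic scales is in the spirit of Young [13]. The monotonicity of $\|x_n-x_{n+d}\|$ along exact orbits underlies nonlinear ergodic theory [14, 15], and we combine it with an averaging over shifts of van der Corput type. Prescribing an orbit and then extending the mapping is the method of Genel and Lindenstrauss [16]; see [17] for recent counterexamples of this kind. Varopoulos [18] used random signs to disprove von Neumann's inequality for several commuting linear contractions.

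## 2. Preliminaries

Let $H$ be a real Hilbert space. We often use

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle. \tag{5}$$

The notation $X\lesssim Y$ means $X\le KY$, where $K$ may depend on $\|A\|$, the step size bounds, and the parameter $\mu$ below, but not on $N$. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$. Intervals of indices consist of integers, and $|J|$ is the cardinality of $J$. The $\sigma_n$ are independent and uniform on $\{-1,1\}$.

*Definition 1.* For $\mu\ge0$, the class $\mathcal A_\mu$ consists of the mappings $U:H\to H$ such that

$$\|Ux-Uy\|^2+\mu\|(I-U)x-(I-U)y\|^2\le\|x-y\|^2,\quad\forall x,y. \tag{6}$$

Inequality (6) says that $I+(1+\mu)(U-I)$ is nonexpansive or, equivalently, that $I-U$ is $\frac{1+\mu}2$-inverse strongly monotone. Thus $\mathcal A_0$ is the class of nonexpansive mappings, and $U$ is averaged exactly when $U\in\mathcal A_\mu$ for some $\mu>0$. The first lemma is Kirszbraun's theorem applied to $I+(1+\mu)(U-I)$.

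**Lemma 1** (see [19]). *A mapping from a subset of $H$ into $H$ that satisfies (6) extends to a member of $\mathcal A_\mu$.*

**Lemma 2** (see [19]). *(i) If $U$ is nonexpansive, $x_n\rightharpoonup x$, and $x_n-Ux_n\to0$, then $Ux=x$. (ii) Suppose that $\lim\|x_n-p\|$ exists for each $p$ in a nonempty set $\Gamma$ that contains all weak sequential cluster points of $\{x_n\}$. Then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

**Lemma 3** (Hanson–Wright; see [20]). *Let $X=\sum G_{jk}\sigma_j\sigma_k$ for a finite real matrix $G$. There is an absolute constant $c>0$ such that $\mathbb P(|X-\mathbb EX|>t\|G\|_{HS})\le2e^{-ct}$ for $t\ge1$.*

Consequently, for any family of $O(N^6)$ such forms, with probability at least $1-N^{-2}$ all of them satisfy

$$|X-\mathbb EX|\lesssim\|G\|_{HS}\log N. \tag{7}$$

If $G$ is positive semidefinite, then $\|G\|_{HS}\le\operatorname{tr}G=\mathbb EX$, and (7) gives $X\lesssim(\mathbb EX)\log N$.

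Let $\tau$ be the shift $(\tau b)_n=b_{n-1}$. Put $\phi_\ell=\ell^{-1}1_{[0,\ell)}$ and $\psi_\ell=\phi_\ell-\phi_{2\ell}=\frac12(\phi_\ell-\tau^\ell\phi_\ell)$. If $\ell_0$ is a power of $2$, every finitely supported sequence satisfies

$$b=b*\phi_{\ell_0}+\sum_{\ell=1,2,4,\dots;\ \ell<\ell_0}b*\psi_\ell. \tag{8}$$

*Definition 2.* A real sequence $a$ on a finite interval $B$ is *$\Lambda$-flat* if

$$\Big|\sum_{n\in J}a_nz^n\Big|\le\Lambda|J|^{1/2}\quad\text{for all intervals }J\subset B\text{ and all }|z|=1.$$

It is *$\Lambda$-pseudorandom* if, in addition, each moving average $c=(a1_J)*\phi_\ell$, with $J\subset B$ an interval and $1\le\ell\le|B|$, satisfies

$$\Big|\sum_{n\in J'}c_nc_{n+d}\Big|\le\Lambda^2(|J'|/\ell)^{1/2}\quad\text{for all intervals }J'\text{ and all }d\ge\ell. \tag{9}$$

A sequence of vectors has one of these properties if it is a finite sum $e_n=\sum_ia_n^iv_i$, where $\sum_i\|v_i\|\le1$ and every $a^i$ has that property.

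**Lemma 4.** *Let $|B|=N\ge2$, and let $s_n\in[-1,1]$ be given. With probability at least $1-N^{-2}$, the sequence $(\sigma_ns_n)_{n\in B}$ is $\Lambda$-pseudorandom with $\Lambda\lesssim(\log N)^{1/2}$.*

*Proof.* Assume that $B=[0,N)$. The form $|\sum_J\sigma_ns_nz^n|^2$ is positive semidefinite with mean at most $|J|$. Apply (7) for all $J$ and all $N^2$th roots of unity. The polynomials are $N^2$-Lipschitz on the circle, so flatness follows.

The sum in (9) is a quadratic form whose matrix satisfies

$$|G_{jk}|\le\ell^{-2}\,\#\{n\in J':0\le n-j<\ell,\ 0\le n+d-k<\ell\}.$$

Its diagonal vanishes because $d\ge\ell$, so its mean is zero. Also $|G_{jk}|\le1/\ell$ and $\sum|G_{jk}|\le|J'|$, whence $\|G\|_{HS}^2\le|J'|/\ell$. Only $O(N^6)$ choices of $J,J',\ell,d$ matter, and (7) applies again. □

*Definition 3.* Mappings $U_n$ are *admissible SFP steps* if each is one of the mappings (1) with a step size $\lambda_n$, where $0<\inf\lambda_n\le\sup\lambda_n<\infty$. We require $\sup\lambda_n\|A\|^2<2$ over the CQ steps and $\sup\lambda_n\|A\|^2<1$ over the extragradient steps.

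**Lemma 5.** *Let $\Omega\ne\emptyset$ and $\Psi(x)=f(x)+d(x,C)^2$. For admissible SFP steps, there are $c,K>0$ such that, for all $n$, all $x,y\in H_1$, and all $p\in\Omega$,*

$$\|U_nx-p\|^2\le\|x-p\|^2-c\Psi(x), \tag{10}$$

$$\|U_nx-y\|^2\le\|x-y\|^2+K(\Psi(x)+\Psi(y)). \tag{11}$$

*Proof.* We drop the index $n$. The gradient $\nabla f=A^*(I-P_Q)A$ is $\|A\|^2$-Lipschitz. Moreover, $\|\nabla f(x)\|^2\le2\|A\|^2f(x)$ and $\langle\nabla f(x),x-p\rangle\ge2f(x)$. For a CQ step, these give

$$\|Ux-p\|^2\le\|x-p\|^2-2\lambda(2-\lambda\|A\|^2)f(x)-d(x-\lambda\nabla f(x),C)^2,$$

which implies (10). For an extragradient step, let $z=P_C(x-\lambda\nabla f(x))$. The projection inequalities give

$$\begin{aligned}\|Ux-p\|^2&\le\|x-p\|^2-\|x-z\|^2-\|z-Ux\|^2\\&\quad+2\lambda\langle\nabla f(x)-\nabla f(z),Ux-z\rangle-2\lambda\langle\nabla f(z),z-p\rangle\\&\le\|x-p\|^2-(1-\lambda^2\|A\|^4)\|x-z\|^2-4\lambda f(z).\end{aligned}$$

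Since $z\in C$ and $\sqrt f$ is Lipschitz, $\Psi(x)\lesssim\|x-z\|^2+f(z)$. This proves (10).

For (11), set $z=x$ in the case of a CQ step, and put $\nu=x-\lambda\nabla f(z)-Ux$. Using $\|P_C(x-g)-x\|\le\|g\|+d(x,C)$, we see in turn that $z-x$, $\nabla f(z)$, $Ux-x$, and $\nu$ have norms $\lesssim\Psi(x)^{1/2}$. Convexity and $\langle\nu,P_Cy-Ux\rangle\le0$ yield

$$\langle\nabla f(z),y-x\rangle\le f(y)+\langle\nabla f(z),z-x\rangle,\qquad\langle\nu,y-x\rangle\le\|\nu\|\big(d(y,C)+\|Ux-x\|\big).$$

Insert these into $\|Ux-y\|^2-\|x-y\|^2=2\langle\lambda\nabla f(z)+\nu,y-x\rangle+\|Ux-x\|^2$. □

## 3. Weak and Strong Convergence Results

We first bound the correlation between the errors and the iterates over $N$ steps.

**Theorem 1.** *Let $N\ge2$, let $x_{n+1}=U_nx_n+e_n+h_n$ for $0\le n<N$, and put $\eta=\sum\|h_n\|$. Suppose that one of the following holds.*

(i) *The $U_n$ are admissible SFP steps, $p\in\Omega$, and $\|\sum_{n\in J}e_n\|\le\Lambda|J|^{1/2}$ for all intervals $J\subset[0,N)$. Put $\omega=\Lambda N^{1/2}\log N$.*

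(ii) *$U_n=U\in\mathcal A_\mu$, $Up=p$, and $(e_n)$ is $\Lambda$-flat. Put $\omega=\Lambda N^{3/4}$ if $\mu=0$, and $\omega=\Lambda N^{5/8}$ if $\mu>0$.*

(iii) *$U_n=U\in\mathcal A_\mu$, $Up=p$, and $(e_n)$ is $\Lambda$-pseudorandom. Put $\omega=\Lambda N^{2/3}$ if $\mu=0$, and $\omega=\Lambda N^{7/12}$ if $\mu>0$.*

*Then $\max_{n\le N}\|x_n-p\|\lesssim\|x_0-p\|+\eta+\omega$, and every interval $J\subset[0,N)$ satisfies*

$$\Big|\sum_{n\in J}\langle e_n,x_{n+1}-p\rangle\Big|\lesssim\omega(\|x_0-p\|+\eta+\omega). \tag{12}$$

*Proof. Step 1: reduction.* Translate so that $p=0$. Continue the recursion for $n\ge N$ with $U_n=U_{N-1}$ and $e_n=h_n=0$. The resulting sequence is bounded. Put

$$\Theta=\sup\Big|\sum_{n\in J}\langle e_n,x_{n+d}\rangle\Big|,\qquad R=\|x_0\|+\eta+\omega+\Theta^{1/2},$$

where the supremum is over intervals $J\subset[0,N)$ and integers $d$ with $J+d\subset[0,\infty)$. Let $\delta_n=\|x_n\|^2-\|U_nx_n\|^2\ge0$. By (5),

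$$\|x_m\|^2+\sum_{n<m}\delta_n\le\|x_0\|^2+2\Theta+2\eta\sup_n\|x_n\|.$$

Hence,

$$\sup_n\|x_n\|^2+\sum_n\delta_n\lesssim R^2. \tag{13}$$

It is enough to prove that

$$\Theta\lesssim\omega R. \tag{14}$$

Indeed, absorbing $\omega\Theta^{1/2}$ into the left side gives $\Theta\lesssim\omega(\|x_0\|+\eta+\omega)$. This and (13) imply both assertions.

*Step 2: case (i).* By (10) and (13), $\sum\Psi(x_n)\lesssim R^2$. From (5) and (11),

$$\|x_{n+1}-x_s\|^2\le\|x_n-x_s\|^2+K(\Psi(x_n)+\Psi(x_s))+2\langle e_n+h_n,x_{n+1}-x_s\rangle.$$

Put $n=s+j$, and sum over $0\le j<\ell$ and $s\ge0$. For each $j$, the inner products contribute at most $4\Theta+4\eta\sup\|x_n\|$. Therefore,

$$\sum_{s\ge0}\|x_{s+\ell}-x_s\|^2\lesssim\ell R^2. \tag{15}$$

Let $b$ be a translate of $e1_J$ supported in $[0,\infty)$, and let $\ell_0$ be the largest power of $2$ not exceeding $N$. By (8),

$$\sum_n\langle b_n,x_n\rangle=\sum_n\langle(b*\phi_{\ell_0})_n,x_n\rangle+\frac12\sum_{\ell<\ell_0}\sum_n\langle(b*\phi_\ell)_n,x_n-x_{n+\ell}\rangle,$$

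with $\ell$ dyadic. Each $b*\phi_\ell$ has at most $2N$ nonzero terms, all of norm at most $\Lambda\ell^{-1/2}$. By (13), (15), and the Cauchy–Schwarz inequality, each of the $O(\log N)$ scales contributes $\lesssim\Lambda N^{1/2}R$. This proves (14).

*Step 3: weighted sums of the orbit change slowly under shifts.* Now let $U_n=U$ be nonexpansive, and put $\delta_{n,m}=\|x_n-x_m\|^2-\|Ux_n-Ux_m\|^2\ge0$. For $m=n+d$, (5) gives

$$\delta_{n,m}\le\|x_n-x_m\|^2-\|x_{n+1}-x_{m+1}\|^2+2\langle e_n+h_n-e_m-h_m,x_{n+1}-x_{m+1}\rangle.$$

On summing over $n$, each of the four sums involving $e$ is bounded by $\Theta$. Thus,

$$\sum_{n\ge0}\delta_{n,n+d}\lesssim R^2\quad\text{uniformly in }d\ge1. \tag{16}$$

Let $c$ be a real sequence with finite support in $[0,\infty)$, and let $L\ge1$ be an integer. Define

$$z_j=\sum_nc_nx_{n+j},\qquad z_j'=\sum_nc_nUx_{n+j},\qquad E=\sum_{0\le j<L}\|z_{j+1}-z_j'\|,$$

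$$W=\max_{J'}\Big|\sum_{n\in J'}c_n\Big|^2+\sum_{d\ge1}\max_{|J'|\le L}\Big|\sum_{n\in J'}c_nc_{n+d}\Big|,$$

where $J'$ ranges over intervals. We claim that

$$\|z_0\|\lesssim\min_{0\le j<L}\|z_j\|+RW^{1/2}+E. \tag{17}$$

By polarization,

$$\|z_j\|^2-\|z_j'\|^2=\Big(\sum_nc_n\Big)\sum_nc_n\delta_{n+j}-\sum_{d\ge1}\sum_nc_nc_{n+d}\,\delta_{n+j,n+j+d}.$$

Sum this over $j$ in any subinterval of $[0,L)$, and collect the coefficients of each $\delta_m$ and each $\delta_{m,m+d}$. By (13) and (16), the result is $O(WR^2)$. Let $k$ attain the minimum in (17), and let $Z=\|z_i\|=\max_{0\le j\le k}\|z_j\|$ with $i\le k$. Then

$$Z^2-\|z_k\|^2\le\sum_{i\le j<k}\big(\|z_j\|^2-\|z_j'\|^2\big)+2ZE+E^2\le O(WR^2)+2ZE+E^2,$$

and (17) follows.

*Step 4: cases (ii) and (iii).* Write $e_n=\sum_ia_n^iv_i$ as in Definition 2, and put $\Pi=\max_{i,J,|z|=1}|\sum_{n\in J}a_n^iz^n|$. To prove (14), it suffices to show that $\|\sum b_nx_n\|\lesssim\omega R$ whenever $b$ is a translate of some $a^i1_J$ supported in $[0,\infty)$.

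By Parseval's identity, convolution with $b$, with $a^i$, or with their reflections has norm at most $\Pi$ on square-summable sequences, scalar or vector valued. Take $\chi\in\{\phi_\ell,\psi_\ell\}$, and apply Step 3 to $c=b*\chi$ and $L=q\ell\le N$, where $q\ge1$ is an integer. Then

$$z_j=\sum_nb_ny_{n+j},\qquad y_n=\sum_k\chi_kx_{n+k}.$$

At most $2N$ of the $y_n$ occur in $z_0,\dots,z_{L-1}$. Let $Y^2$ be the sum of their squared norms. We have $\|c\|_2\le\Pi\ell^{-1/2}$ and $z_{j+1}-z_j'=\sum_nc_n(e_{n+j}+h_{n+j})$. It follows that

$$\min_{0\le j<L}\|z_j\|\le\Pi L^{-1/2}Y,\qquad E\le\Pi^2q^{1/2}+\eta L\max_n|c_n|. \tag{18}$$

Put $\theta=1$ in case (ii) and $\theta=1/2$ in case (iii). Flatness gives $\Pi\le\Lambda N^{1/2}$ and $|c_n|\le\Lambda\ell^{-1/2}$. The first term of $W$ is at most $\Pi^2$. Each of the other terms is at most $\Lambda^2q$, and at most $3N$ of them are nonzero. In case (iii), (9) improves this bound to $\Lambda^2q^{1/2}$ when $d\ge2\ell$. For $\chi=\psi_\ell$, this follows by expanding into four products with lags $d,d,d\pm\ell$. The terms with $d<2\ell$ total at most $2\Lambda^2L$. Hence, in both cases,

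$$W\lesssim\omega_q^2,\qquad\omega_q:=\Lambda N^{1/2}q^{\theta/2}.$$

Suppose that $q^{1+\theta}\le N/\ell$. Since $2-\theta\le1+\theta$, we then have $L\max|c_n|\le\Lambda q\ell^{1/2}\le\omega_q$. Now (17) and (18) give

$$\Big\|\sum_nc_nx_n\Big\|\lesssim\Lambda(N/L)^{1/2}Y+\omega_qR+\omega_q^2. \tag{19}$$

If $\mu=0$, take $\chi=\phi_1$ and $q=\lfloor N^{1/(1+\theta)}\rfloor$. Then $c=b$, $Y\lesssim N^{1/2}R$, $N/L\lesssim q^\theta$, and $\omega_q\le\omega\le R$. So (19) proves (14).

If $\mu>0$, then $\mu\|x_n-Ux_n\|^2\le\delta_n$. Together with $\sum\|e_n\|^2\le\Pi^2\le R^2$ and (13), this gives

$$\sum_n\|x_{n+1}-x_n\|^2\lesssim R^2. \tag{20}$$

Use (8), with $\ell_0$ the largest power of $2$ not exceeding $N^{1/2}$. Every piece satisfies $Y\lesssim\ell R$. For $\phi_{\ell_0}$, this follows from (13). For $\psi_\ell$, it follows from (20) and $y_n=\frac1{2\ell}\sum_{0\le k<\ell}(x_{n+k}-x_{n+k+\ell})$.

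At scale $\ell$, choose $q=\lfloor\ell^{1/(1+\theta)}\rfloor$. Then $q^{1+\theta}\le\ell\le N/\ell$ and $\ell/q\lesssim q^\theta$, so the right side of (19) is $\lesssim\omega_qR+\omega_q^2$. The numbers $\omega_q\le\Lambda N^{1/2}\ell^{\theta/(2+2\theta)}$, summed over dyadic $\ell\le\ell_0$, total

$$O\big(\Lambda N^{1/2+\theta/(4+4\theta)}\big)=O(\omega).$$

This proves (14). □

We next consider the scheme

$$x_1,u\in H,\qquad x_{n+1}=t_nu+(1-t_n)U_nx_n+e_n+h_n,\quad\forall n\ge1, \tag{21}$$

always under the following conditions:

(a) $\|h_n\|\le\alpha_n(1+\|x_n\|)$, where $\sum\alpha_n<\infty$.

(b) Either $t_n\equiv0$, or $t_n\in(0,1)$, $\sup nt_n<\infty$, and $\sum t_n=\infty$.

Condition (a) accommodates summable Tikhonov and inertial terms. Given the solution set $\Gamma$, we say that (21) *converges properly* if $\{x_n\}$ converges weakly to a point of $\Gamma$ when $t_n\equiv0$, and strongly to $P_\Gamma u$ otherwise. Write $B_k=[2^k,2^{k+1})$ for $k\ge1$.

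**Theorem 2.** *Scheme (21) converges properly in each of the following cases.*

(i) *The $U_n$ are admissible SFP steps, $\Gamma=\Omega\ne\emptyset$, $\|\sum_{n\in J}e_n\|\le\Lambda_k|J|^{1/2}$ for all intervals $J\subset B_k$, and $\sum k2^{k/2}\Lambda_k<\infty$.*

(ii) *$U_n=U$ is averaged, $\Gamma=\operatorname{Fix}U\ne\emptyset$, $(e_n)$ is $\Lambda_k$-flat on $B_k$, and $\sum2^{5k/8}\Lambda_k<\infty$.*

(iii) *$U_n=U$ is averaged, $\Gamma=\operatorname{Fix}U\ne\emptyset$, $(e_n)$ is $\Lambda_k$-pseudorandom on $B_k$, and $\sum2^{7k/12}\Lambda_k<\infty$.*

*Proof.* Fix $p\in\Gamma$. In this proof, constants may depend on all the data, but not on $n$ or $k$. In cases (ii) and (iii), put $\Psi(x)=\|x-Ux\|^2$. Then, in all cases, (10) holds and $\|U_nx-x\|^2\lesssim\Psi(x)$. Moreover, a weak limit of a sequence along which $\Psi\to0$ lies in $\Gamma$. In case (i), this follows from the convexity and continuity of $\Psi$, and otherwise from Lemma 2.

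Put

$$w_n=t_nu+(1-t_n)U_nx_n,\qquad\xi_n=2\langle e_n+h_n,x_{n+1}-p\rangle,\qquad R_k=1+\max_{n\le2^{k+1}}\|x_n-p\|.$$

By (5),

$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2+\xi_n. \tag{22}$$

Apply Theorem 1 on $B_k$, with $h_n+t_n(u-U_nx_n)$ in place of $h_n$. By (a) and (b), the corresponding $\eta$ is $O(R_k)$. The corresponding numbers $\omega$ are summable in $k$. Hence, (12) and (a) provide a summable sequence $\gamma_k\ge0$ such that

$$\Big|\sum_{n\in J}\xi_n\Big|\le\gamma_kR_k^2\quad\text{for every interval }J\subset B_k. \tag{23}$$

Choose $k_0$ with $\sum_{k\ge k_0}\gamma_k\le1/4$. Let $K_0$ bound $\|u-p\|$ and all $\|x_n-p\|$ with $n\le2^{k_0}$. For $2^{k_0}\le n\le2^{k+1}$, sum (22) from the last index $m\le n$ with $\|x_m-p\|\le K_0$. Since $\|w_j-p\|\le\max\{K_0,\|x_j-p\|\}$, we obtain $\|x_n-p\|^2\le K_0^2+R_k^2/4$. Thus $R_k\le1+K_0+R_k/2$, and $\{x_n\}$ is bounded.

By (23), $\sum\xi_n$ converges. Put $r_n=\sum_{j\ge n}\xi_j$ and $s_n=\|x_n-p\|^2+r_n$.

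If $t_n\equiv0$, then $s_{n+1}\le s_n-c\Psi(x_n)$. So $\lim\|x_n-p\|$ exists for every $p\in\Gamma$, and $\Psi(x_n)\to0$. Lemma 2 gives weak convergence.

Otherwise, take $p=P_\Gamma u$. From (5), (10), and (22),

$$s_{n+1}\le(1-t_n)s_n+t_n\zeta_n,\qquad\zeta_n=r_n+2\langle u-p,w_n-p\rangle-\frac{c(1-t_n)}{t_n}\Psi(x_n).$$

We finish with a subsequence argument of the type used in [21]. Suppose that $\zeta_n\ge\epsilon>0$ along a subsequence. Along it, $\Psi(x_n)=O(t_n)\to0$, and so $w_n-x_n\to0$. A further subsequence of $w_n$ converges weakly to some $x^*\in\Gamma$. This contradicts $\langle u-p,x^*-p\rangle\le0$. Hence $\limsup\zeta_n\le0$. Since $\sum t_n=\infty$, it follows that $\limsup s_n\le0$, that is, $x_n\to p$. □

We now show that both exponents in Theorem 1(iii) are attained. The orbit has two components. The first is a window moving along a smoothed and amplified copy of the error sequence, including its near future. Each error therefore arrives in phase and supplies energy, which the second component stores. One edge of the window expands and the other contracts. On differences of orbit points, concentration of measure makes the contraction prevail, and that is all Lemma 1 requires.

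**Theorem 3.** *Fix $\mu\ge0$ and $0\le\beta\le1$. Let $\gamma=2/3$ if $\mu=0$, and $\gamma=7/12$ if $\mu>0$. Put $a_n=\sigma_n(n/N)^{-\beta}$. For all large $N$, with probability at least $1-N^{-2}$, there are $U\in\mathcal A_\mu$ on $l_2$ with $U0=0$, a unit vector $v$, and points $x_N,\dots,x_{2N}$ such that*

$$x_{n+1}=Ux_n+a_nv\quad(N\le n<2N),\qquad\|x_{2N}\|-\|x_N\|\gtrsim\frac{N^\gamma}{\log N}. \tag{24}$$

*Proof. Step 1: the orbit.* Let $\ell=2$ if $\mu=0$, and $\ell=\lceil N^{1/2}\rceil$ if $\mu>0$. Put

$$q=(N/\ell)^{1/3},\qquad L=\lceil N/q\rceil,\qquad\kappa=q/\log^2N.$$

Then $L/N\asymp(\ell/L)^{1/2}\asymp1/q$. Set $a_k=0$ outside $[N/2,3N]$. For large $N$, none of the estimates below involves these altered values.

We work in $l_2(\mathbb Z)\oplus l_2(\mathbb Z)$. Let $g\in l_2(\mathbb Z)$ be the unit vector proportional to $\sin^2(\pi i/\ell)1_{[0,\ell]}(i)$, and let $D=I-\tau$. The function $\sin^2(\pi t)1_{[0,1]}(t)$ has a Lipschitz derivative, so $\|Dg\|\lesssim\ell^{-1}$ and $\|D^2g\|\lesssim\ell^{-2}$. For $d\ge1$, put $\chi=g-\tau^dg$ and $\rho=\min\{1,d/\ell\}$. Then

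$$\|\chi\|\asymp\rho,\qquad\|D\chi\|\lesssim\rho/\ell,\qquad\|\chi\|_1\lesssim\ell^{1/2}\rho. \tag{25}$$

The first two upper bounds follow from the triangle inequality, and the third holds because $\chi$ has at most $2\ell$ nonzero entries. For the lower bound, $k=\lceil\ell/d\rceil$ gives $\sqrt2=\|g-\tau^{kd}g\|\le k\|\chi\|$.

Let $\kappa_t=\kappa$ for $t\le0$ and $\kappa_t=\kappa+1$ for $t\ge1$. Let $\lambda=1+1/N$ and $\Delta=c_0(\kappa N)^{1/2}$, where $c_0>0$ is a small constant chosen below. Define

$$w_j=\Big(1-\frac{\operatorname{dist}(j,[0,\ell])}{L}\Big)_+^{1/2},\qquad Y_n=\sum_k\kappa_{n-k}a_k\tau^{n-k}g,\qquad y_n=\Delta\lambda^{n-N}\tau^ng.$$

With $w$ acting by pointwise multiplication, set

$$x_n=(wY_n,y_n),\qquad Ux_n=(w\tau Y_n,\lambda\tau y_n),\qquad U0=0,\qquad v=(\tau g,0).$$

Here $x_n$ is defined for $N\le n\le2N$, and $Ux_n$ for $N\le n<2N$. We have $Y_{n+1}=\tau Y_n+a_n\tau g$ and $w\tau g=\tau g$. Hence the recursion in (24) holds.

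It remains to verify (6) for these points, which also shows that $U$ is well defined on them. For a pair $x_n,x_m$ with $m=n+d>n$, let $Z=Y_n-Y_m$ and $Z'=y_n-y_m$, with $\chi,\rho$ as above. For a pair $x_n,0$, let $Z=Y_n$, $Z'=y_n$, $\chi=g$, and $\rho=1$. The bounds (25) hold in both cases.

*Step 2: the first component contracts.* Put $s_j=\sum_i\chi_ia_{n-j+i}$. Since $g$ is supported in $[1,\ell-1]$, we have $Z_j=\kappa s_j$ for $j\le0$ and $Z_j=(\kappa+1)s_j$ for $j\ge\ell$. Therefore,

$$\|wZ\|^2-\|w\tau Z\|^2=\sum_j(w_j^2-w_{j+1}^2)Z_j^2=(\kappa+1)^2X_+-\kappa^2X_-,$$

where

$$X_+=\frac1L\sum_{\ell\le j<\ell+L}s_j^2,\qquad X_-=\frac1L\sum_{-L\le j<0}s_j^2.$$

The number $V=\sum_i\chi_i^2a_{n+i}^2\asymp\rho^2$ is not random. As $a_k^2$ is $O(1/N)$-Lipschitz on $[N/2,3N]$, we have $\mathbb EX_\pm=V+O(\rho^2/q)$.

Each $X_\pm$ equals $L^{-1}\|G\sigma\|^2$, where $G$ has $L$ rows and entries $G_{jk}=\chi_{k-n+j}|a_k|$. By (25), $\|G\|\lesssim\ell^{1/2}\rho$ and $\|G\|_{HS}\lesssim L^{1/2}\rho$. Thus $\|L^{-1}G^{\mathsf T}G\|_{HS}\lesssim\rho^2/q$.

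From now on, we assume (7) for the $O(N^2)$ forms $X_\pm$, $\|wDZ\|^2$, and $\|wY_N\|^2$. Then $X_\pm=V+O(\rho^2q^{-1}\log N)$. For large $N$, it follows that

$$\|wZ\|^2-\|w\tau Z\|^2\ge2\kappa V-O(\kappa\rho^2/\log N)\ge c_1\kappa\rho^2, \tag{26}$$

with an absolute constant $c_1>0$.

*Step 3: the first component moves slowly.* This step is needed only for $\mu>0$, when $\ell^2\ge N$. We have

$$DZ=\sum_k\kappa_{n-k}a_k\tau^{n-k}D\chi-\sum_{n\le k<m}a_k\tau^{m-k}Dg,$$

where the second sum is absent for a pair $x_n,0$. For every $b\in l_2(\mathbb Z)$, $\sum_t\|w\tau^tb\|^2=\|w\|^2\|b\|^2\lesssim L\|b\|^2$. Consequently,

$$\mathbb E\|wDZ\|^2\lesssim\frac{\kappa^2L\rho^2}{\ell^2}+\frac{\min\{d,L\}}{\ell^2}\lesssim\Big(\frac{\kappa^2}q+1\Big)\rho^2.$$

Here we used $d\le d^2$ if $d\le\ell$, and $L\le\ell^2$ otherwise. By (7), uniformly over all pairs,

$$\|wDZ\|^2\lesssim\Big(\frac\kappa{\log N}+\log N\Big)\rho^2=o(\kappa)\rho^2. \tag{27}$$

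*Step 4: the second component.* For $d\le N$, we have $\lambda^d-1\lesssim d/N\le\rho$. So (25) gives $\|Z'\|\lesssim\Delta\rho$ and $\|DZ'\|\lesssim\Delta\rho/\ell$. Since either $\mu=0$ or $\ell^2\ge N$,

$$\|\lambda\tau Z'\|^2-\|Z'\|^2+\mu\|Z'-\lambda\tau Z'\|^2\lesssim\Delta^2\rho^2/N=c_0^2\kappa\rho^2. \tag{28}$$

For small $c_0$ and large $N$, the decrease in (26) exceeds the sum of (28) and $\mu$ times (27). This is (6), and Lemma 1 extends $U$ to the whole space.

Finally, $\mathbb E\|wY_N\|^2\lesssim\kappa^2L$, so (7) gives $\|wY_N\|^2\lesssim\kappa N/\log N=o(\Delta^2)$. Thus $\|x_N\|=(1+o(1))\Delta$, whereas $\|x_{2N}\|\ge\lambda^N\Delta\ge2\Delta$. Since $\Delta\asymp N^\gamma/\log N$, this proves (24). □

**Theorem 4.** *Fix $0<\beta\le1$. For almost every sign sequence $(\sigma_n)$, the following statements hold for scheme (21) with $e_n=\sigma_nn^{-\beta}v$.*

(i) *If $\beta>1/2$, the scheme converges properly for every consistent SFP, all admissible SFP steps, and every $v$. If $\beta\le1/2$, it fails to do so for $C=H_1$, $Q=H_2$, and any $v\ne0$.*

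(ii) *If $\beta>7/12$, it converges properly for every Hilbert space, every averaged mapping $U_n=U$ with a fixed point, and every $v$.*

(iii) *If $\beta<7/12$, then for every $\mu>0$ there are $U\in\mathcal A_\mu$ on $l_2$ with $U0=0$ and a unit vector $v$ such that every sequence generated by (21) with $U_n=U$ is unbounded.*

*Proof.* By Lemma 4 and the Borel–Cantelli lemma, almost surely $(\sigma_nn^{-\beta})$ is $\Lambda_k$-pseudorandom on $B_k$ with $\Lambda_k=O(k^{1/2}2^{-k\beta})$. This event depends only on the signs. Theorem 2 now gives (ii) and the first part of (i).

If $C=H_1$ and $Q=H_2$, then $U_n=I$. Summing (21) over $B_k$ shows that proper convergence forces $X_k=\sum_{n\in B_k}\sigma_nn^{-\beta}\to0$. For $\beta\le1/2$, these independent variables satisfy $\mathbb EX_k^2\ge1/2$ and $\mathbb EX_k^4\le3(\mathbb EX_k^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|X_k|\ge1/2)\ge1/12$. So, almost surely, $X_k\not\to0$. This completes (i).

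For (iii), it suffices to treat integers $\mu$, because the classes $\mathcal A_\mu$ decrease with $\mu$. Almost surely, Theorem 3 applies with $N=2^k$ for all $k\ge k_0$. Call the resulting objects $U^k$, $v^k$, and $x^k_n$. Choose $b_k=c/k>0$ with $\sum_{k\ge k_0}b_k^2=1$, and put $s_k=b_k2^{-k\beta}$. On the Hilbert direct sum of the spaces, define

$$U\big((y^k)_k\big)=\big(s_kU^k(y^k/s_k)\big)_k,\qquad v=(b_kv^k)_k.$$

Then $U\in\mathcal A_\mu$, $U0=0$, and $\|v\|=1$. For $n\in B_k$, the points $s_kx_n^k$ solve the $k$th component of (3).

Suppose that (21) generates a bounded sequence $\{y_n\}$. By (a) and (b), it solves (3) up to additional errors whose norms total $O(1)$ on each $B_k$. With $N=2^k$, nonexpansiveness in the $k$th component gives

$$\|y_{2N}^k-s_kx_{2N}^k\|\le\|y_N^k-s_kx_N^k\|+O(1).$$

Hence $s_k(\|x_{2N}^k\|-\|x_N^k\|)$ is bounded above. By (24), it is at least a constant times $k^{-2}2^{k(7/12-\beta)}$, which is a contradiction. □

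## 4. Applications

We return to problem (2). Let $F:C\times C\to\mathbb R$ be monotone, zero on the diagonal, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. Its resolvent $T_rx$ is the unique $z\in C$ with $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$, and $T_r$ is firmly nonexpansive [22]. Let $M:C\to H_1$ be $\alpha$-inverse strongly monotone, $S:C\to C$ be nonexpansive, and $T:C\to C$ be $k$-strictly pseudocontractive.

Fix $0<r<2\alpha$, $\lambda>0$ with $\lambda\|A\|^2<2$, $0<\gamma\le1-k$, and positive $b_0,b_1,b_2$ with sum $1$. Let $\alpha_n\ge0$ be summable, and let $t_n$ satisfy (b). Consider

$$\begin{cases}y_n=T_r(I-rM)P_Cx_n,\\ z_n=P_C\big(y_n-\lambda(\nabla f(y_n)+\alpha_ny_n)\big),\\ x_{n+1}=t_nu+(1-t_n)\big[b_0x_n+b_1Sz_n+b_2((1-\gamma)z_n+\gamma Tz_n)\big]+e_n.\end{cases} \tag{29}$$

**Theorem 5.** *If the set $\Gamma$ in (2) is nonempty, then (29) converges properly under the error condition of Theorem 2(ii) or 2(iii). Moreover, fix $0<\beta\le1$ and let $e_n=\sigma_nn^{-\beta}v$. For almost every sign sequence, the following hold.*

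(i) *If $\beta>7/12$, then (29) converges properly on every consistent problem.*

(ii) *If $\beta<7/12$, there are a consistent problem on $l_2$ and a unit vector $v$ for which all orbits are unbounded. Its only nontrivial ingredient can be taken to be $S$ or, alternatively, an inverse strongly monotone $M$ with constant $\alpha>r/2$.*

*Proof.* Put $V=P_C(I-\lambda\nabla f)T_r(I-rM)P_C$ and $T'=(1-\gamma)I+\gamma T$. Both are nonexpansive, so $U=b_0I+b_1SV+b_2T'V$ is averaged. Clearly $\Gamma\subset\operatorname{Fix}U$.

If $Ux=x$ and $p\in\Gamma$, then $\|Vx-p\|=\|x-p\|$. The factors $P_C$, $T_r(I-rM)$, and $P_C(I-\lambda\nabla f)$ are averaged and fix $p$, so each fixes $x$. Hence $x\in\Omega\cap\mathrm{GEP}(F,M)$, and strict convexity gives $Sx=T'x=x$. Thus $\operatorname{Fix}U=\Gamma$.

Scheme (29) is (21) with $\|h_n\|\le\lambda\alpha_n\|y_n\|=O(\alpha_n(1+\|x_n\|))$. Theorems 2 and 4 give the convergence statements.

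For (ii), take $C=H_1$, $Q=H_2$, $F=0$, and $T=I$. Let $U$ come from Theorem 4(iii), with $\mu$ large. Choose either

$$M=0,\ \ S=I+\frac{U-I}{b_1},\qquad\text{or}\qquad S=I,\ \ M=\frac{I-U}{(1-b_0)r}.$$

By the equivalences following Definition 1, these satisfy the hypotheses. In both cases, the mapping underlying (29) is $U$. □

**Corollary 1.** *Let $(\epsilon_n)$ be the Rudin–Shapiro sign sequence, and let $e_n=\epsilon_nn^{-\beta}v$. On consistent problems, (21) with admissible SFP steps converges properly for $\beta>1/2$, and (29) converges properly for $\beta>5/8$.*

*Proof.* On every aligned dyadic interval $J$, we have $|\sum_J\epsilon_nz^n|\le(2|J|)^{1/2}$ for $|z|=1$ [23]. Any interval is a disjoint union of such intervals, with at most two of each length. By Abel summation, $(e_n)$ is therefore $O(2^{-k\beta})$-flat on $B_k$. Apply Theorems 2 and 5. □

Finally, we consider the nonlinear form of (4). For $a\in\mathbb R^N$, put $\|\hat a\|_\infty=\max_{|z|=1}|\sum_{n<N}a_nz^n|$. Let $\Phi_\mu(a)$ be the supremum of $\|x_N\|$ over all orbits

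$$x_0=0,\qquad x_{n+1}=Ux_n+a_nv,$$

where $U\in\mathcal A_\mu$ acts on any Hilbert space, $U0=0$, and $\|v\|=1$. Linear mappings give at most $\|\hat a\|_\infty$. The triangle inequality gives $\Phi_0(a)\le N^{1/2}\|\hat a\|_\infty$.

**Theorem 6.** *For all $N\ge2$ and $a\in\mathbb R^N$,*

$$\Phi_0(a)\lesssim N^{1/4}(\log N)^{3/2}\|\hat a\|_\infty. \tag{30}$$

*Fix $\mu>0$. For large $N$, all but a fraction $O(N^{-2})$ of the vectors $a\in\{-1,1\}^N$ satisfy $\|\hat a\|_\infty\lesssim(N\log N)^{1/2}$ and*

$$\frac{N^{2/3}}{\log N}\lesssim\Phi_0(a)\lesssim N^{2/3}(\log N)^{1/2},\qquad\frac{N^{7/12}}{\log N}\lesssim\Phi_\mu(a)\lesssim N^{7/12}(\log N)^{1/2}. \tag{31}$$

*In particular, the exponent $1/4$ in (30) cannot be replaced by any number below $1/6$.*

*Proof.* The upper bounds for sign vectors follow from Lemma 4 and Theorem 1(iii). For the lower bounds, use Theorem 3 with $\beta=0$. The orbit with the same errors that starts from $0$ at time $N$ ends within $\|x_N\|$ of $x_{2N}$. So its final norm is at least the difference in (24).

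For (30), follow the proof of Theorem 1 with $\eta=0$, $c=b$, $\ell=1$, $L=N$, and $\omega=\Pi N^{1/4}(\log N)^{1/2}$. The estimates (17) and (18) do not use flatness. They give

$$\Big\|\sum_nb_nx_n\Big\|\lesssim\Pi R+RW^{1/2}+\Pi^2N^{1/2}.$$

We bound $W$ by the Rademacher–Menshov argument. Summing over the aligned dyadic intervals $J'$ of one fixed length, Parseval's identity gives

$$\sum_{J'}\sum_d\Big|\sum_{n\in J'}b_nb_{n+d}\Big|^2\le\Pi^2\|b\|_2^2\le\Pi^4.$$

An interval of length at most $N$ splits into at most two such intervals of each of $O(\log N)$ lengths. Hence the sequence $d\mapsto\max_{|J'|\le N}|\sum_{J'}b_nb_{n+d}|$ has $l_2$ norm $O(\Pi^2\log N)$. It vanishes for $d\ge N$, so $W\lesssim\Pi^2N^{1/2}\log N=\omega^2$.

This proves (14), and therefore $\Phi_0(a)\lesssim\omega$. The $L^1$ bound for the Dirichlet kernel gives $\Pi\lesssim\|\hat a\|_\infty\log N$, and (30) follows. □

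*Remark 1.* The exponents in (31) are exact, but we do not determine the best exponent in (30), which lies in $[1/6,1/4]$. Nor do we claim that $5/8$ in Theorem 2(ii) is optimal. Variable step sizes and extragradient steps are covered only for the SFP, since Step 3 of the proof of Theorem 1 needs one fixed nonexpansive mapping.
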